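\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Infeasibility: Oracle Complexity of Convex Optimization with Least Constraint Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the constraints of a convex conic problem may be inconsistent, one can shift them by the shortest vector that restores feasibility and solve the shifted problem. We determine how many evaluations of the data this requires. The domain is compact and convex, the derivatives are H\"older continuous with exponent $\nu\in[0,1]$, the dimension is unrestricted, and only oracle calls are counted. Let $p=2/(1+3\nu)$.
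Firstly, under a calmness condition with a known constant, which follows from a bound on a Lagrange multiplier, the optimal value costs $\Theta(\eps^{-p})$ calls for feasible problems and $\Theta(\eps^{-2p})$ calls for infeasible ones. Thus infeasibility squares the complexity. The least shift and approximate solutions of the shifted problem cost $\Theta(\eps^{-2p})$ calls without calmness. The lower bounds hold for randomized algorithms, a linear objective and two constraints.
Secondly, one accelerated Gauss-Newton penalty method attains the bound for the optimal value, up to an absolute constant, for every closed convex cone and every size of the violation, including zero. It is told neither the violation nor the smoothness.
Finally, for calm smooth problems with a strongly convex objective, infeasibility raises the complexity from $O(\log(1/\eps))$ to $\Theta(\eps^{-1/2})$. For a fixed number $r$ of priority levels with bounded multipliers, the complexity is $\Theta(\eps^{-2^rp})$.

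\vskip 12pt \noindent \textbf{Key words}: least constraint violation, least shift, oracle complexity, lower bound, penalty method, priority constraints.
\end{abstract}

\section{Introduction}
The complexity theory of constrained convex optimization has been built for problems that have a feasible point. Minimizing a convex function to accuracy $\eps$ in high dimension takes on the order of $\eps^{-2}$ subgradients if the function is Lipschitz continuous, and $\eps^{-1/2}$ gradients if it is smooth \cite{NY83,NN85}. Functional constraints with bounded multipliers leave these orders essentially unchanged; see Zhang and Lan \cite{ZL22} and Deng, Lan and Lin \cite{DLL24}.

For inconsistent constraints, Byrd, Curtis and Nocedal \cite{BCN10} and Dai, Liu and Sun \cite{DLS20} designed methods that detect infeasibility rapidly. Dai and Zhang \cite{DZ21} proposed to go further and minimize the objective over the points of least constraint violation. They asked for one algorithm that handles feasible and infeasible problems alike, and for algorithms that cover general cones. For convex problems, the augmented Lagrangian method turned out to have these properties. This was shown by Chiche and Gilbert \cite{CG16} for quadratic programs, and in general by Dai and Zhang \cite{DZ23} and by Andrews, Carpentier and Taylor \cite{ACT25}. Park and Ryu \cite{PR23} obtained optimal rates for the related displacement vector of a fixed-point iteration.

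The rates in these works count solved subproblems or applications of an operator, and they suggest that infeasibility costs little. However, the multipliers diverge on an infeasible problem, so subproblems with curved constraints become harder and harder. We show that this extra cost belongs to the problem and cannot be avoided by any method, and we determine its size.

We consider the problem
\begin{equation}\label{P}
\begin{array}{cl}
\min & f(x)\\[2pt]
{\rm s.t.} & g(x)\in K,\quad x\in X,
\end{array}
\end{equation}
where $K$ is a closed convex cone in a finite dimensional Hilbert space and $X\subset\R^n$ is nonempty, compact and convex. The sets $X$ and $K$ are known, and the constraint $x\in X$ is never relaxed. The functions $f$ and $g$ are accessed through an oracle. Fix $\nu\in[0,1]$, $L_f\ge0$ and $L,D>0$.

\medskip\noindent{\bf Assumption 1.} The diameter of $X$ is at most $D$. At $y\in X$ the oracle returns affine mappings $f_y$ and $g_y$ such that, for all $x\in X$,
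$$
0\le f(x)-f_y(x)\le L_f\|x-y\|^{1+\nu},\qquad g_y(x)-g(x)\in K,\qquad \|g_y(x)-g(x)\|\le L\|x-y\|^{1+\nu}.
$$

The usual linearizations satisfy this assumption if $f$ is convex, $x\mapsto K-g(x)$ is graph-convex as in \cite{DZ21}, and the derivatives are H\"older continuous. The case $\nu=0$ covers nonsmooth Lipschitz convex programs. Throughout the paper,
$$
p=\frac{2}{1+3\nu}\in\left[\frac12,\,2\right].
$$
Define the shift at $x$, the violation at $x$ and the least violation by
$$
s(x)=\Pi_K(g(x))-g(x),\qquad d(x)=\|s(x)\|,\qquad v=\min_{x\in X}d(x).
$$
The problem with least constraint violation is
\begin{equation}\label{LV}
f^*=\min\{f(x):x\in S\},\qquad S=\{x\in X:d(x)=v\}.
\end{equation}
The shift takes a single value $\bar s$ on $S$, called the {\sl least shift}, and (\ref{LV}) is the same as the {\sl shifted problem} $\min\{f(x):g(x)+\bar s\in K,\ x\in X\}$; see Lemma \ref{lem:shift}. The residual of the shifted constraint and the excess violation are
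$$
\rho(x)=\dist(g(x)+\bar s,K),\qquad e(x)=\sqrt{d(x)^2-v^2}.
$$
For a feasible problem both are equal to $d(x)$.

\begin{definition}
A point $x\in X$ is an $\eps$-solution if $f(x)\le f^*+\eps$ and $\rho(x)\le\eps$. For $\Lambda>0$, Problem (\ref{P}) is $\Lambda$-calm if $f(x)\ge f^*-\Lambda e(x)$ for all $x\in X$.
\end{definition}

Calmness holds if the shifted problem has a Lagrange multiplier, as assumed in \cite{DZ23}. It also follows from a form of the L-stationarity of \cite{DZ21}; see Proposition \ref{prop:calm}.

\begin{definition}
The complexity of a task on a class of problems is the least $N$ such that some randomized algorithm, making at most $N$ oracle calls, performs the task with probability at least $2/3$ on every problem of the class, in every dimension.
\end{definition}

Our main result is the following. The constants hidden in it are absolute.

\begin{theorem}\label{th:main}
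Let $V\ge 0$ and consider the problems that satisfy Assumption 1 and $v\le V$.
\begin{itemize}
\item[(a)] For $0<\eps\le V/4$, the complexity of estimating $\bar s$ within $\eps$ is
$$
\Theta\left(1+\left(\frac{VLD^{1+\nu}}{\eps^2}\right)^{p}\right).
$$
\item[(b)] For $0<\eps\le V/4$, the quantity in (a) is a lower bound for finding an $\eps$-solution. If $f(X)$ lies in a known interval of length $W$, it is also an upper bound, up to the additive term
\begin{equation}\label{eq:add}
O\left(\left[1+\left(\frac{(L_f+L)D^{1+\nu}}{\eps}\right)^p\right]\log\left(2+\frac W\eps\right)\right).
\end{equation}
\item[(c)] For every $\eps>0$, the complexity of estimating $f^*$ within $\eps$ on the $\Lambda$-calm problems is
\begin{equation}\label{eq:main}
\Theta\left(1+\left(\frac{(L_f+\Lambda L)D^{1+\nu}}{\eps}+\frac{V\Lambda^2LD^{1+\nu}}{\eps^2}\right)^{p}\right).
\end{equation}
\end{itemize}
\end{theorem}

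So $\eps^{-2}$ becomes $\eps^{-4}$ for nonsmooth data, and $\eps^{-1/2}$ becomes $\eps^{-1}$ for smooth data. The price is governed by the product of the violation $V$ and the nonlinearity $L$ of the constraints. The upper bounds in (a) and (c) are attained by a single deterministic method, which needs $\eps$ and $\Lambda$ but none of $V$, $L_f$, $L$ and $\nu$. For convex problems, this is an optimal form of the unified algorithm asked for in \cite{DZ21}.

We prove three further results.
\begin{itemize}
\item Measuring the violation in another norm does not remove the price, when the regularity assumed is a bound on the multipliers of the shifted problem (Theorem \ref{th:norms}).
\item For calm problems with a strongly convex objective and $V>0$, the complexity has order $\eps^{-(3-\nu)/(1+3\nu)}$ as $\eps\to0$ (Theorems \ref{th:lowsc} and \ref{th:upsc}). For $\nu=1$ this is $\eps^{-1/2}$, against $O(\log(1/\eps))$ for $V=0$.
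\item If the constraints are ranked in $r$ priority levels, as in \cite{ACS26,YYY26}, and the multipliers are bounded, then each level squares the complexity again (Theorem \ref{th:prio}).
\end{itemize}

A small example shows the mechanism. For $\sigma=\pm1$ and a small $a>0$, consider
\begin{equation}\label{ex}
\begin{array}{cl}
\min & a\tau\\[2pt]
{\rm s.t.} & 1+a^2(1+\sigma\tau)\le0,\quad a\tau=0,\quad \tau\in[-2,2].
\end{array}
\end{equation}
The only point of least violation is $\tau=-\sigma$. Hence $f^*=-\sigma a$, and the shifted problem has a multiplier of norm one. The data for the two signs differ by $O(a^2)$, while the optimal values differ by $2a$. For feasible problems with multipliers of norm one, the optimal values would differ by $O(a^2)$ only. Our lower bounds hide the sign $\sigma$ at depth $O(a^2)$ inside a convex function of many variables.

Problem (\ref{LV}) is a simple bilevel problem with lower-level objective $d^2/2$. The methods of Zhang, Chen, Xu and Zhang \cite{ZCXZ24} and of Chen, Shi, Jiang and Wang \cite{CSJW24} can be applied to it with lower-level tolerance $\eps^2$. For $\nu\in\{0,1\}$ this gives the exponent $2p$ up to a logarithm, but it gives it for feasible problems too. The lower bounds of \cite{ZCXZ24} for the lower-level gap say nothing about $\bar s$, or about $f^*$ under a multiplier bound. Indeed, with a single inequality constraint, $\bar s$ costs only $O(\eps^{-p})$ calls. What is new here is that the larger exponent is necessary, and that one method is optimal through the whole transition from $v=0$ to $v>0$.

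Several of our tools are known. The hard function combines the construction of Nemirovski and Yudin \cite{NY83}, the local smoothing of Guzm\'an and Nemirovski \cite{GN15} and random orthonormal frames as in Woodworth and Srebro \cite{WS16}. The method borrows the inexact acceptance test of Nesterov \cite{Nes15}. It linearizes inside the outer function, as do the accelerated composite methods of Doikov and Nesterov \cite{DN22} and of Zoll and Grimmer \cite{ZG25}.

Section 2 collects estimates for the least shift and the quadratic penalty. Section 3 proves the lower bounds. Section 4 presents the method and completes the proof of Theorem \ref{th:main}. Section 5 treats priority levels, and Section 6 discusses what remains open.

\section{The Least Shift of a Conic Optimization Problem}
Let Assumption 1 hold. Then $f$ and $g$ are continuous on $X$ and $f$ is convex, so (\ref{LV}) has a solution. The first lemma is the usual projection argument; compare \cite{CG16,DZ23}.

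\begin{lemma}\label{lem:shift}
For $x,x'\in X$ and $t\in[0,1]$,
\begin{equation}\label{eq:conv}
d((1-t)x'+tx)\le\|(1-t)s(x')+ts(x)\|.
\end{equation}
In particular $d$ is convex. The mapping $s$ has a constant value $\bar s$ on $S$, one has $S=\{x\in X:\rho(x)=0\}$, and
\begin{equation}\label{eq:rho}
\rho(x)\le\|s(x)-\bar s\|\le e(x)\quad\mbox{for all }x\in X.
\end{equation}
\end{lemma}
{\bf Proof}. Let $y=(1-t)x'+tx$. Since $g_y$ is affine and $g_y(y)=g(y)$,
$$
g(y)-(1-t)g(x')-tg(x)=(1-t)[g_y(x')-g(x')]+t[g_y(x)-g(x)]\in K.
$$
Adding $(1-t)[g(x')+s(x')]+t[g(x)+s(x)]\in K$, we get $g(y)+(1-t)s(x')+ts(x)\in K$. This proves (\ref{eq:conv}).

If $x'\in S$, the right-hand side of (\ref{eq:conv}) is at least $v=\|s(x')\|$ for all $t$. Hence $\langle s(x'),s(x)-s(x')\rangle\ge0$, that is, $\|s(x)-s(x')\|^2\le d(x)^2-v^2$. So $s$ is constant on $S$ and the second inequality in (\ref{eq:rho}) holds. The first holds because $g(x)+s(x)\in K$. Finally, $\rho$ vanishes on $S$ by (\ref{eq:rho}), and $\rho(x)=0$ implies $d(x)\le\|\bar s\|=v$. \hfill$\Box$

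\medskip
A {\sl multiplier} of the shifted problem is a vector $\lambda$ in the polar cone $K^\circ$ such that $f(x)+\langle\lambda,g(x)+\bar s\rangle\ge f^*$ for all $x\in X$. Write $\theta=d^2/2$.

\begin{proposition}\label{prop:calm}
(a) If the shifted problem has a multiplier with $\|\lambda\|\le\Lambda$, then (\ref{P}) is $\Lambda$-calm.

(b) Let $f$ and $g$ be continuously differentiable and let $x^*\in{\rm int}\,X$. Suppose that, for some $\zeta\in\R^n$,
\begin{equation}\label{eq:Lst}
\nabla\theta(x^*+t\zeta)=-t\nabla f(x^*)+O(t^2)\quad\mbox{as }t\downarrow0.
\end{equation}
Then $x^*$ solves (\ref{LV}), and (\ref{P}) is $\Lambda$-calm for some $\Lambda$.
\end{proposition}
{\bf Proof}. Part (a) follows from $\langle\lambda,g(x)+\bar s\rangle\le\|\lambda\|\rho(x)$ and (\ref{eq:rho}).

In (b), letting $t\downarrow0$ gives $\nabla\theta(x^*)=0$, so $x^*\in S$. Put $x_t=x^*+t\zeta$. There are $t_0,C>0$ such that, for $0<t\le t_0$ and $x\in X$,
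$$
\theta(x)\ge\theta(x_t)+\langle\nabla\theta(x_t),x-x_t\rangle\ge\frac{v^2}{2}-t\langle\nabla f(x^*),x-x^*\rangle-Ct^2.
$$
By the convexity of $f$, this gives $f(x^*)-f(x)\le e(x)^2/(2t)+Ct$. If $e(x)=0$, let $t\downarrow0$; it follows that $f(x^*)=f^*$. If $e(x)>0$, take $t=t_0e(x)/\max_Xe$. \hfill$\Box$

\begin{remark}
Consider a nonlinear program whose constraint functions have Lipschitz Hessians, and suppose that no inequality constraint function vanishes at $x^*$. Then (\ref{eq:Lst}) says that $\nabla\theta(x^*)=0$ and $\nabla f(x^*)+\nabla^2\theta(x^*)\zeta=0$, which is the L-stationary condition of \cite{DZ21}. It can hold when no multiplier exists, as in $\min\{x:x^2+1\le0,\ |x|\le1\}$. Our upper bound for $f^*$ uses only calmness, whereas all our hard problems have multipliers.
\end{remark}

For $\eta>0$, define the quadratic penalty function and its Gauss-Newton model at $y\in X$ by
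\begin{equation}\label{eq:Phi}
\Phi(x)=f(x)+\frac{\Lambda^2}{2\eta}d(x)^2,\qquad m_y(x)=f_y(x)+\frac{\Lambda^2}{2\eta}\dist(g_y(x),K)^2.
\end{equation}
Both are convex. The next lemma bounds the error of the model in terms of the optimality gap.

\begin{lemma}\label{lem:pen}
Let (\ref{P}) be $\Lambda$-calm, let $x^*$ solve (\ref{LV}), and let $x,y\in X$.
\begin{itemize}
\item[(a)] One has $\Phi(x)\ge\Phi(x^*)-\eta/2$. If $\Phi(x)\le\Phi(x^*)+\eta$, then $|f(x)-f^*|\le3\eta$ and $e(x)\le3\eta/\Lambda$.
\item[(b)] With $M=L_f+3\Lambda L+v\Lambda^2L/\eta$,
\begin{equation}\label{H}
0\le\Phi(x)-m_y(x)\le M\sqrt{T(x)}\,\|x-y\|^{1+\nu},\qquad T(x):=1+\frac{[\Phi(x)-\Phi(x^*)]_+}{\eta}.
\end{equation}
\end{itemize}
\end{lemma}
{\bf Proof}. Put $\xi=\Lambda e(x)/\eta$. Calmness reads $f(x)-f^*\ge-\eta\xi$, so
$$
\Phi(x)-\Phi(x^*)=f(x)-f^*+\frac{\eta\xi^2}{2}\ge\frac\eta2\left[(\xi-1)^2-1\right].
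$$
This gives the first claim in (a), and also $\xi\le3\sqrt{T(x)}$. If the left-hand side is at most $\eta$, then $\xi\le1+\sqrt3<3$ and $-3\eta\le f(x)-f^*\le\eta$. This proves (a).

Let $d_y=\dist(g_y(x),K)$. By Assumption 1, $0\le d(x)-d_y\le L\|x-y\|^{1+\nu}$. Since $d(x)^2-d_y^2\le2d(x)(d(x)-d_y)$,
\begin{equation}\label{eq:model}
0\le\Phi(x)-m_y(x)\le\left(L_f+\frac{\Lambda^2}{\eta}Ld(x)\right)\|x-y\|^{1+\nu}.
\end{equation}
Now use $d(x)\le v+e(x)\le v+3\eta\sqrt{T(x)}/\Lambda$. \hfill$\Box$

\section{Lower Bounds for Convex Nonlinear Programming}
All lower bounds come from one family of convex functions, each of which hides a sign. They remain valid if an oracle call reveals the germs of $f$ and $g$ at the query point. So they also apply to methods that use higher derivatives where these exist.

\begin{lemma}\label{lem:hide}
For every integer $N\ge0$ and every $\omega\ge2$ there are a dimension $n$ and a random pair $(\sigma,h)$, where $\sigma\in\{-1,1\}$ and $h:\R\times\R^n\to\R$ is convex and continuously differentiable, with the following properties.
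\begin{itemize}
\item[(a)] $h(x)-h(y)-\langle\nabla h(y),x-y\rangle\le96N^{1/p}\|x-y\|^{1+\nu}$ for all $x,y$.
\item[(b)] $h(\tau,u)\ge\sigma\tau$ everywhere, and there is a unit vector $\bar u$ with $h(\tau,\bar u)=\sigma\tau$ for $|\tau|\le1$.
\item[(c)] A randomized algorithm that sees the germs of $h$ at no more than $N$ adaptively chosen points of norm at most $\omega$ guesses $\sigma$ with probability at most $11/20$.
\end{itemize}
\end{lemma}
{\bf Proof}. Let $\sigma$ be uniform. For $N=0$ take $h=\sigma\tau$. For $N\ge1$ put
$$
\gamma=\frac1{8\sqrt N},\qquad\chi=\frac{\gamma}{3N},\qquad n\ge N+\frac{10N^2\omega^2}{\chi^2}.
$$
Let $q_1,\ldots,q_N$ be a uniformly random orthonormal system in $\R^n$, independent of $\sigma$. Define $\ell_i(u)=\langle q_i,u\rangle+4\gamma-8i\chi$ and
$$
\psi_k(\tau,u)=\gamma|\tau|+\max_{i\le k}\ell_i(u)\quad(1\le k\le N),\qquad\psi(\tau,u)=\max\{\psi_N(\tau,u),\,\sigma\gamma\tau\}.
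$$
These functions are convex and $2$-Lipschitz. For such a function $\varphi$, let $\widehat\varphi(x)=\min_{x'}\{\varphi(x')+\|x'-x\|^2/(2\chi)\}$ be its Moreau envelope. The minimizer lies within distance $2\chi$ of $x$. The envelope is convex, and its gradient is bounded by $2$ and is $(1/\chi)$-Lipschitz. Set
$$
h=\gamma^{-1}\big(\widehat\psi+\chi\gamma^2/2\big).
$$

(a) At distance $t$, the linearization error of $\widehat\psi$ is at most
$$
\min\{4t,\,t^2/(2\chi)\}\le4(8\chi)^{-\nu}t^{1+\nu}\le12N^{3\nu/2}t^{1+\nu}.
$$
Dividing by $\gamma$ gives (a).

(b) From $\psi\ge\sigma\gamma\tau$ we get $\widehat\psi\ge\sigma\gamma\tau-\chi\gamma^2/2$. Let $\bar u=-N^{-1/2}\sum_iq_i$. Then $\ell_i(\bar u)\le-4\gamma$ for all $i$, so $\psi(\tau',\bar u)=\sigma\gamma\tau'$ for $|\tau'|\le2$. For $|\tau|\le1$, the choice $x'=(\tau-\sigma\chi\gamma,\bar u)$ shows that the lower bound on $\widehat\psi(\tau,\bar u)$ is attained.

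(c) Let $x=(\tau,u)$ satisfy $|\langle q_j,u\rangle|\le\chi$ for all $j\ge k$. On the ball of radius $3\chi$ about $x$ these inner products are at most $4\chi$ in absolute value. On that ball we therefore have $\ell_k\ge\ell_j$ for $j>k$, and $\ell_k\ge4\gamma-12N\chi=0$. Hence $\psi=\psi_k$ there, and $\widehat\psi=\widehat\psi_k$ on the ball of radius $\chi$ about $x$.

Fix the random seed of the algorithm. Consider a simulated run in which the $k$th query $(\tau^k,u^k)$ is answered with $\psi_k$ in place of $\psi$. This run does not depend on $\sigma$, and $u^k$ is a function of $q_1,\ldots,q_{k-1}$. Given these vectors, each $q_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $n-k+1$. So $\mathbb{E}\langle q_j,u^k\rangle^2\le\omega^2/(n-N+1)$.

By Markov's inequality and the union bound, with probability at least $9/10$ we have $|\langle q_j,u^k\rangle|\le\chi$ for all $k\le j\le N$. This event is independent of $\sigma$. On it, induction on $k$ shows that the true run equals the simulated run. The guess is therefore correct with probability at most $\frac9{10}\cdot\frac12+\frac1{10}=\frac{11}{20}$. \hfill$\Box$

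\medskip
We use the lemma as follows. We choose a length $R>0$, write the problem in the coordinates $(\tau,u)=x/R$, and let $X$ be the ball of radius $\omega$ about the origin in these coordinates. The data depend on $(\sigma,h)$ only through one term $\Delta h$ in a convex inequality, where $\Delta>0$. With $N=\lfloor(LR^{1+\nu}/(96\Delta))^p\rfloor$, this term satisfies Assumption 1. If every correct answer to a task reveals $\sigma$, then more than $N$ calls are needed. So the complexity of the task is at least
\begin{equation}\label{eq:red}
\max\left\{1,\ \left(\frac{LR^{1+\nu}}{96\Delta}\right)^p\right\}.
\end{equation}
If $\Delta h$ is placed in the objective, the same holds with $L_f$ in place of $L$.

Let $K_0=\R_-\times\{0\}$. For $w,a>0$, the constraints of Example (\ref{ex}) suggest the mapping
$$
G_{w,a}(b,\tau)=\left(w+\frac{a^2}{w}\,b,\ a\tau\right).
$$
Since $[w+z]_+^2\ge w^2+2wz$, we have for $\sigma=\pm1$ that
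\begin{equation}\label{eq:gadget}
\dist(G_{w,a}(b,\tau),K_0)^2\ge w^2+a^2+a^2(\tau+\sigma)^2+2a^2(b-1-\sigma\tau),
\end{equation}
with equality if $b=0$.

\begin{theorem}\label{th:low}
The lower bounds in Theorem \ref{th:main} hold. They hold already for $K=K_0$ and for problems whose shifted problem has a multiplier of norm at most $\Lambda$, where $\Lambda=1$ in (a) and (b). For $\eps\le\Lambda V/4$, the terms that contain $V$ are obtained with a linear objective.
\end{theorem}
{\bf Proof}. Take $\omega=2$ and $R=D/4$. Suppose first that $\eps\le\Lambda V/4$. Let
$$
w=\frac V2,\qquad a=\frac{2\eps}{\Lambda},\qquad f=\Lambda a\tau,\qquad g=G_{w,a}(h(\tau,u)+1,\tau).
$$
By (\ref{eq:gadget}) and Lemma \ref{lem:hide}(b), $d^2\ge w^2+a^2+a^2(\tau+\sigma)^2$, with equality at $(-\sigma,\bar u)$. Thus $\tau=-\sigma$ on $S$, and
$$
v=\sqrt{w^2+a^2}\le V,\qquad\bar s=(-w,\sigma a),\qquad f^*=-2\sigma\eps,\qquad\rho\ge a|\tau+\sigma|.
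$$
The vector $(0,-\Lambda)$ is a multiplier. Each of the following reveals $\sigma$: an estimate of $f^*$ within $\eps$, an estimate of $\bar s$ within $\eps/\Lambda$, and a point with $\rho\le\eps/\Lambda$. Here $\Delta=a^2/w=8\eps^2/(\Lambda^2V)$. So (\ref{eq:red}) gives the lower bounds in (a) and (b), and the term with $V$ in (c). If $\eps>\Lambda V/4$, that term is at most $4\Lambda LD^{1+\nu}/\eps$ and needs no separate proof.

The other terms in (c) come from two feasible problems. In the first, $g=0$ and $f=2\eps(h+\tau)$. Then $f^*=0$ if $\sigma=-1$ and $f^*\le-4\eps$ if $\sigma=1$. So (\ref{eq:red}) applies with $L_f$ and $\Delta=2\eps$.

In the second, $f=-4\eps\tau$ and $g=(\Delta(h+2\tau-1),0)$ with $\Delta=4\eps/\Lambda$. The point $(1/(2+\sigma),\bar u)$ is feasible, and the multiplier $(\Lambda/(2+\sigma),0)$ shows that it is optimal. The two possible optimal values are $-4\eps$ and $-4\eps/3$. They are more than $2\eps$ apart, so (\ref{eq:red}) applies again.

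Since $p\le2$, the largest of these bounds is at least an absolute constant times the expression in (\ref{eq:main}). \hfill$\Box$

\medskip
Strong convexity of the objective does not remove the price.

\begin{theorem}\label{th:lowsc}
Let $\mu>0$, $L_f\ge\mu D^{1-\nu}/2$ and $0<\eps\le\min\{\Lambda V/64,\ \mu D^2/16\}$. Consider the problems that satisfy Assumption 1 and $v\le V$, have a $\mu$-strongly convex objective, and have a multiplier of norm at most $\Lambda$. The complexity of estimating $f^*$ within $\eps$ on this class is at least
$$
c\left(\frac{V\Lambda^2L}{\mu^{(1+\nu)/2}\,\eps^{(3-\nu)/2}}\right)^p,
$$
where $c>0$ is an absolute constant.
\end{theorem}
{\bf Proof}. Take $R=\sqrt{\eps/\mu}$, $\omega=D/(2R)\ge2$, $w=V/2$ and $a=32\eps/\Lambda\le V/2$. Let
$$
f=\frac\eps2(\tau^2+\|u\|^2)+6\eps\tau,\qquad g=\left(G_{w,a}(h+1,\tau),\ \frac a4u\right),\qquad K=K_0\times\{0_n\}.
$$
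In the original variables, $f$ is $\mu\|x\|^2/2$ plus a linear function. By (\ref{eq:gadget}),
$$
d^2\ge w^2+a^2+a^2(\tau+\sigma)^2+\frac{a^2}{16}\|u\|^2,
$$
while $d^2=w^2+a^2+a^2/16\le V^2$ at $(-\sigma,\bar u)$. The shift determines $(\tau,u)$, so $S$ is a single point $(\tau^*,u^*)$. It satisfies $|\tau^*+\sigma|\le1/4$ and $\|u^*\|\le1$, and so has norm less than $2$.

At this point the gradient of $f$ with respect to $(\tau,u)$ has norm at most $8\eps$. Hence $(0,-\partial_\tau f/a,-4\nabla_uf/a)$, evaluated there, is a multiplier of norm at most $32\eps/a=\Lambda$. Moreover $0\le f^*-6\eps\tau^*\le2\eps$, which gives $\sigma f^*\le-5\eps/2$. So an estimate of $f^*$ reveals $\sigma$, and (\ref{eq:red}) applies with $\Delta=2a^2/V$. \hfill$\Box$

\medskip
The infeasibility measures of \cite{DZ21} are increasing functions of a distance to $K$. A strictly increasing function does not change $S$, so only the norm matters. We show next that no norm gives a better order than the Euclidean one.

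\begin{theorem}\label{th:norms}
Let $K=K_0$ and $V>0$, and define $d$, $v$, $S$ and $f^*$ with an arbitrary norm on $\R^2$. Consider the problems with a linear objective that satisfy Assumption 1 and $v\le V$, and for which every feasible shifted problem has a multiplier of Euclidean norm at most $\Lambda$. There is $c>0$, depending only on the norm, such that for $\eps\le c\Lambda V$ the complexity of estimating $f^*$ within $\eps$ is at least $c(V\Lambda^2LD^{1+\nu}/\eps^2)^p$. If the norm is polyhedral, the complexity is infinite for such $\eps$.
\end{theorem}
{\bf Proof}. Let $\phi$ be the distance to $K_0$ in the given norm. It is sublinear and Lipschitz, and it is positive at $\iota=(1,0)$. For $C>0$, let $y^0$ minimize $C\|y-\iota\|^2-\phi(y)$, and put $\pi=2C(y^0-\iota)$. Then
$$
\phi(y)\le\phi(y^0)+\langle\pi,y-y^0\rangle+C\|y-y^0\|^2\quad\mbox{for all }y,
$$
so $\pi$ is the only subgradient of $\phi$ at $y^0$. By homogeneity, for $w>0$ and $z\in\R^2$,
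\begin{equation}\label{eq:phi}
0\le\phi(wy^0+z)-w\phi(y^0)-\langle\pi,z\rangle\le C\|z\|^2/w.
\end{equation}
The vector $\pi$ is bounded independently of $C$, so $y^0\to\iota$ as $C\to\infty$. Since $\langle\pi,y^0\rangle=\phi(y^0)$, we may fix $C$ such that $\pi_1>0$ and $\phi(y^0)>0$. The vector $q=(-\pi_2/\pi_1,1)$ is orthogonal to $\pi$.

Take $\omega=2$, $R=D/4$, $w=V/(2\phi(y^0))$, $a=4\eps/\Lambda$ and $\Delta=2Ca^2\|q\|^2/(\pi_1w)$. Let
$$
f=\Lambda a\tau,\qquad g=wy^0+a\tau q+\Delta(h+1)\iota.
$$
Every feasible shifted problem has the multiplier $(0,-\Lambda)$. By (\ref{eq:phi}),
$$
d\ge V/2+\pi_1\Delta(1+\sigma\tau)\ \mbox{ on }X,\qquad d(-\sigma,\bar u)\le V/2+\pi_1\Delta/2.
$$
Hence $v\le V$ if $a/V$ is small, and $\sigma\tau\le-1/2$ on $S$. Thus $\sigma f^*\le-2\eps$, and (\ref{eq:red}) gives the bound.

If the norm is polyhedral, then $\phi$ is piecewise linear. Choose $y^0$ close to $\iota$ in the interior of a linear piece, and let $\pi=\nabla\phi(y^0)$. For small $a/V$ we then have $d(-\sigma,\bar u)=V/2$ exactly. The argument now works for every $\Delta>0$, and (\ref{eq:red}) is unbounded as $\Delta\downarrow0$. \hfill$\Box$

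\section{The Accelerated Gauss-Newton Penalty Method}
We minimize the penalty function $\Phi$ by means of its models $m_y$. By (\ref{eq:model}), the model error is proportional to the current violation, which at the start may be far larger than $v$. Bounding it by its maximum over $X$ would give the exponent $2p$ even for feasible problems. We avoid this by letting the weights of the accelerated scheme grow like the fourth power of a progress parameter $t\in[0,1]$. This growth absorbs the factor $\sqrt{T(x)}$ in (\ref{H}), for all $\nu$ at once.

\medskip\noindent{\bf Algorithm A.} The input consists of $\eta,R>0$, a nonempty compact convex set $Z\subset X$ of diameter at most $R$, and the function $\Phi$ with its models.
\begin{itemize}
\item[]{\bf Step 0.} Choose $x=z\in Z$. Set $t=0$ and $\beta=1$.
\item[]{\bf Step 1.} Set $t_+=t+\beta$, $A_+=t_+^4R^2/\eta$, $\alpha=1-(t/t_+)^4$ and $y=(1-\alpha)x+\alpha z$. Compute
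$$
z_+=\operatorname*{argmin}_{z'\in Z}\left\{A_+m_y((1-\alpha)x+\alpha z')+\frac12\|z'-z\|^2\right\},\qquad x_+=(1-\alpha)x+\alpha z_+.
$$
\item[]{\bf Step 2.} If
\begin{equation}\label{eq:test}
2A_+[\Phi(x_+)-m_y(x_+)]\le\|z_+-z\|^2+\beta R^2,
\end{equation}
replace $(x,z,t)$ by $(x_+,z_+,t_+)$. Otherwise replace $\beta$ by $\beta/2$.
\item[]{\bf Step 3.} If $t=1$, return $x$. Otherwise go to Step 1.
\end{itemize}

Each trial makes two oracle calls, at $y$ and at $x_+$. The subproblem is strongly convex, is always feasible, and involves only known data. Since $t$ is always an integer multiple of $\beta$, we have $t_+\le1$.

\begin{proposition}\label{prop:alg}
Let the functions $m_y$ be convex and continuous, and let (\ref{H}) hold on $Z$ for some $x^*\in Z$ and some $M\ge0$. Then Algorithm A returns a point with $\Phi(x)\le\Phi(x^*)+\eta$ after at most
$$
4+8\left(\frac{56MR^{1+\nu}}{\eta}\right)^p
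$$
oracle calls.
\end{proposition}
{\bf Proof}. Let $A=t^4R^2/\eta=(1-\alpha)A_+$. We claim that the current state always satisfies
\begin{equation}\label{eq:inv}
A[\Phi(x)-\Phi(x^*)]+\frac12\|z-x^*\|^2\le\frac{1+t}{2}R^2.
\end{equation}
This is true at the start. Suppose it holds before a trial. The subproblem is $1$-strongly convex, $m_y$ is convex and $m_y\le\Phi$. Therefore
\begin{align*}
A_+m_y(x_+)+\frac12\|z_+-z\|^2+\frac12\|z_+-x^*\|^2&\le A_+m_y((1-\alpha)x+\alpha x^*)+\frac12\|z-x^*\|^2\\
&\le A\Phi(x)+(A_+-A)\Phi(x^*)+\frac12\|z-x^*\|^2.
\end{align*}
Together with (\ref{eq:inv}), this gives
\begin{equation}\label{eq:trial}
A_+[m_y(x_+)-\Phi(x^*)]+\frac12\|z_+-z\|^2+\frac12\|z_+-x^*\|^2\le\frac{1+t}{2}R^2.
\end{equation}
If the trial is accepted, adding half of (\ref{eq:test}) proves (\ref{eq:inv}) for the new state. At $t=1$, (\ref{eq:inv}) gives $\Phi(x)\le\Phi(x^*)+\eta$.

Now consider a rejected trial, and put
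$$
Q=\frac{MR^{1+\nu}}{\eta},\qquad\zeta=\frac{\|z_+-z\|}{R}\le1,\qquad E=\frac{t_+^4}{\eta}[\Phi(x_+)-m_y(x_+)].
$$
Rejection means that $E>E_0:=(\zeta^2+\beta)/2$, and $E_0\le1$. By (\ref{eq:trial}), $m_y(x_+)-\Phi(x^*)\le\eta/t_+^4$. Hence $T(x_+)\le(E+2)/t_+^4$. Also $\|x_+-y\|=\alpha\zeta R$ and $\alpha\le4\beta/t_+$. So (\ref{H}) yields
$$
\frac{E}{\sqrt{E+2}}\le Q\,t_+^2(\alpha\zeta)^{1+\nu}\le16Q(\beta\zeta)^{1+\nu}.
$$
The left-hand side is strictly increasing in $E$, and $\zeta^2+\beta\ge\zeta^{1+\nu}\beta^{(1-\nu)/2}$. Thus
$$
\frac{\zeta^{1+\nu}\beta^{(1-\nu)/2}}{2\sqrt3}\le\frac{E_0}{\sqrt{E_0+2}}<16Q(\beta\zeta)^{1+\nu}.
$$
It follows that $Q\zeta>0$ and $\beta^{(1+3\nu)/2}>1/(56Q)$. In other words, a trial can be rejected only if $1/\beta<(56Q)^p$.

Consequently $1/\beta\le B:=\max\{1,2(56Q)^p\}$ throughout the run. There are at most $B$ accepted trials and at most $\log_2B\le B$ rejected ones, so there are at most $4B$ calls. \hfill$\Box$

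\begin{theorem}\label{th:up}
Let Assumption 1 hold and let (\ref{P}) be $\Lambda$-calm. Run Algorithm A on (\ref{eq:Phi}) with $Z=X$, $R=D$ and $\eta=\eps/3$. It returns $x\in X$ with
\begin{equation}\label{eq:out}
|f(x)-f^*|\le\eps,\qquad\rho(x)\le\|s(x)-\bar s\|\le e(x)\le\eps/\Lambda,
\end{equation}
and the number of oracle calls is
$$
O\left(1+\left(\frac{(L_f+\Lambda L)D^{1+\nu}}{\eps}+\frac{v\Lambda^2LD^{1+\nu}}{\eps^2}\right)^p\right),
$$
with an absolute constant.
\end{theorem}
{\bf Proof}. Combine Proposition \ref{prop:alg}, Lemma \ref{lem:pen} and (\ref{eq:rho}). \hfill$\Box$

\medskip
The bound contains the actual violation $v$, which the method is not told. We can now finish the proof of the main theorem. In part (b) we use bisection on the objective level, as in \cite{ZCXZ24}.

\medskip\noindent{\bf Proof of Theorem \ref{th:main}}. The lower bounds are Theorem \ref{th:low}, and the upper bound in (c) is Theorem \ref{th:up}. For (a), replace $f$ by zero. The problem is then $1$-calm with $L_f=0$, and Theorem \ref{th:up} applies.

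For (b), first compute $\hat s$ with $\|\hat s-\bar s\|\le\eps/4$ by (a). For a level $\ell\in\R$, consider the constraint
$$
(f(x)-\ell,\ g(x)+\hat s)\in\R_-\times K.
$$
It satisfies Assumption 1 with constant $L_f+L$. Let $d_\ell$ be its violation. If $\ell\ge f^*$, then $\min_Xd_\ell\le\eps/4$. In that case Theorem \ref{th:up}, with zero objective, $\Lambda=1$ and tolerance $\eps/4$, finds a point with $d_\ell\le\eps/2$ within a budget of $O(1+((L_f+L)D^{1+\nu}/\eps)^p)$ calls.

For an arbitrary $\ell$, run the same procedure with the same budget, and call $\ell$ successful if such a point is found. An unsuccessful level is smaller than $f^*$. Start from the known interval containing $f(X)$, whose upper end is successful, and bisect. After $O(\log(2+W/\eps))$ runs we have a successful level $\ell\le f^*+\eps/2$. Its point satisfies $f(x)\le\ell+\eps/2\le f^*+\eps$ and $\rho(x)\le\eps/2+\eps/4$. The cost of the bisection is (\ref{eq:add}). \hfill$\Box$

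\medskip
For a strongly convex objective we restart the method, in the manner of \cite{NN85}, and double the penalty parameter at each restart.

\begin{theorem}\label{th:upsc}
In the setting of Theorem \ref{th:up}, let $f$ be $\mu$-strongly convex with a known $\mu>0$, and let $\eps\le\mu D^2$. Then a point satisfying (\ref{eq:out}) can be found with
$$
O\left(\left[1+\left(\frac{L_f+\Lambda L}{\mu^{(1+\nu)/2}\,\eps^{(1-\nu)/2}}\right)^p\right]\log\frac{2\mu D^2}{\eps}+\left(\frac{v\Lambda^2L}{\mu^{(1+\nu)/2}\,\eps^{(3-\nu)/2}}\right)^p\right)
$$
oracle calls, with an absolute constant.
\end{theorem}
{\bf Proof}. Let $x^*$ solve (\ref{LV}) and suppose that $\Phi(x)\le\Phi(x^*)+\eta$. By Lemma \ref{lem:pen}(a) and the strong convexity of $\Phi$,
$$
-\frac\eta2\le\Phi\left(\frac{x+x^*}{2}\right)-\Phi(x^*)\le\frac\eta2-\frac\mu8\|x-x^*\|^2.
$$
Hence $\|x-x^*\|^2\le8\eta/\mu$.

Let $\eta_j=2^j\eps/3$, and let $J$ be the least integer with $\eta_J\ge\mu D^2$. For $j=J,J-1,\ldots,0$, run Algorithm A on (\ref{eq:Phi}) with $\eta=\eta_j$ and $R=8\sqrt{\eta_j/\mu}$. Take $Z=X$ for $j=J$. For $j<J$, let $Z$ be the set of points of $X$ within distance $R/2$ of the previous output. The estimate above shows that $x^*\in Z$ at every stage. By Proposition \ref{prop:alg}, stage $j$ costs
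$$
O\left(1+\left(\frac{L_f+\Lambda L}{\mu^{(1+\nu)/2}\,\eta_j^{(1-\nu)/2}}\right)^p+\left(\frac{v\Lambda^2L}{\mu^{(1+\nu)/2}\,\eta_j^{(3-\nu)/2}}\right)^p\right)
$$
calls. The first two terms are largest at $j=0$. The last terms form a geometric series with ratio at most $2^{-1/2}$. Summing over $j$ gives the bound, and the last output satisfies (\ref{eq:out}) by Lemma \ref{lem:pen}(a). \hfill$\Box$

\medskip
For a fixed positive bound on the violation, the last term dominates as $\eps\to0$, and it matches Theorem \ref{th:lowsc}.

\section{Constraints with Priorities}
Suppose now that the constraints are divided into groups $g_j(x)\in K_j$, $j=1,\ldots,r$, in decreasing order of importance. Augmented Lagrangian methods for this setting were studied by Yamakawa, Yamanaka and Yamashita \cite{YYY26} and by Andrews, Carpentier and Sathya \cite{ACS26}.

Let $s_j$ and $d_j$ be the shift and the violation of group $j$. Starting from $X_0=X$, define
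$$
v_j=\min_{X_{j-1}}d_j,\qquad X_j=\{x\in X_{j-1}:d_j(x)=v_j\},\qquad f^*=\min_{X_r}f.
$$
By Lemma \ref{lem:shift}, $s_j$ has a constant value $\bar s_j$ on $X_j$. The function $\rho_j(x)=\dist(g_j(x)+\bar s_j,K_j)$ is convex on $X$ and vanishes on $X_j$.

We normalize all constants to one. Let ${\cal P}_r$ be the class of problems in which $f$ and each $g_j$ satisfy Assumption 1 with $L_f=L=D=1$, each $v_j\le1$, and
\begin{equation}\label{eq:reg}
d_j\ge v_j-\sum_{i<j}\rho_i\quad(j=1,\ldots,r),\qquad f\ge f^*-\sum_{i\le r}\rho_i\qquad\mbox{on }X.
\end{equation}
Condition (\ref{eq:reg}) holds if the problems defining $v_2,\ldots,v_r$ and $f^*$ have multipliers of norm at most one for their shifted constraints. If all $v_j$ vanish, the problem is feasible and $\sqrt r$-calm, so its optimal value costs $O(\eps^{-p})$ calls for fixed $r$.

\begin{theorem}\label{th:prio}
For fixed $r\ge1$ and $\eps\to0$, the complexity of estimating $f^*$ within $\eps$ on ${\cal P}_r$ is $\Theta(\eps^{-2^rp})$. The constants depend only on $r$.
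\end{theorem}
{\bf Proof}. Below, $C_r$ denotes constants that depend only on $r$.

{\sl Upper bound.} Let $x^*\in X_r$ be optimal, let $x\in X$, and put $\delta_j=\|s_j(x)-\bar s_j\|\ge\rho_j(x)$. We apply (\ref{eq:conv}) and (\ref{eq:reg}) at $(1-t)x^*+tx$ and use the convexity of the $\rho_i$. This gives
$$
\|\bar s_j+t(s_j(x)-\bar s_j)\|\ge v_j-t\sum_{i<j}\delta_i,\qquad0\le t\le1.
$$
If $v_j>0$, differentiating at $t=0$ gives $\langle\bar s_j,s_j(x)-\bar s_j\rangle\ge-v_j\sum_{i<j}\delta_i$. The same is trivially true if $v_j=0$. Since $v_j\le1$,
\begin{equation}\label{eq:dj}
d_j(x)^2-v_j^2\ge\delta_j^2-2\sum_{i<j}\delta_i.
\end{equation}

For $0<\eta\le1$ define, for $j=r,\ldots,1$,
$$
B_r=1,\qquad c_j=B_j^2/\eta,\qquad B_{j-1}=B_j+c_j,
$$
so that $B_i=1+\sum_{j>i}c_j$. Let $\Phi=f+\frac12\sum_jc_jd_j^2$, and let $m_y$ be obtained from $\Phi$ by linearizing $f$ and each $g_j$ at $y$. With $\xi_j=B_j\delta_j/\eta$, inequality (\ref{eq:dj}) gives
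\begin{equation}\label{eq:gap}
\Phi(x)-\Phi(x^*)\ge\Big(f(x)-f^*+\sum_j\delta_j\Big)+\frac\eta2\sum_j\left[(\xi_j-1)^2-1\right].
\end{equation}
The first term on the right is nonnegative by (\ref{eq:reg}). Hence $\xi_j\le C_r\sqrt{T(x)}$, with $T$ as in (\ref{H}). If $\Phi(x)\le\Phi(x^*)+\eta$, then $\delta_j\le\eta\xi_j\le C_r\eta$, and (\ref{eq:reg}) and (\ref{eq:gap}) give $|f(x)-f^*|\le C_r\eta$.

As in (\ref{eq:model}), the model error lies between $0$ and $(1+\sum_jc_jd_j(x))\|x-y\|^{1+\nu}$. Moreover $c_jd_j(x)\le c_j(1+\delta_j)=c_j+B_j\xi_j$. So (\ref{H}) holds with $M=C_rB_0$. The numbers $U_j=B_j/\eta\ge1$ satisfy $U_{j-1}=U_j+U_j^2\le2U_j^2$, whence $U_0\le(2/\eta)^{2^r}$. Proposition \ref{prop:alg} with $\eta=\eps/C_r$ now gives the upper bound.

{\sl Lower bound.} Use the coordinates $(\tau_1,\ldots,\tau_r,u)=x/R$, with $\omega=r+1$ and $R=1/(2\omega)$. Let $\eps\le1/16$, $w=1/2$, $a_r=2\eps$ and $a_{j-1}=8a_j^2$. Define $f=a_r\tau_r$, $K_j=K_0$ and $g_j=G_{w,a_j}(b_j,\tau_j)$, where
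$$
b_1=h(\tau_1,u)+1,\qquad b_j=\frac{(\tau_j-2\tau_{j-1})^2-1}{2}\quad(j\ge2).
$$
For $j\ge2$ the constraints are convex quadratic, and they satisfy Assumption 1 when $\eps$ is small. From $(z^2-1)/2\ge\sigma z-1$ we get $b_j-1-\sigma\tau_j\ge-2|\tau_{j-1}+\sigma|$ for $j\ge2$. So (\ref{eq:gadget}) yields
\begin{equation}\label{eq:chain}
d_j^2\ge w^2+a_j^2+a_j^2(\tau_j+\sigma)^2-4a_j^2|\tau_{j-1}+\sigma|,
\end{equation}
where the last term is absent for $j=1$. At the point $(-\sigma,\ldots,-\sigma,\bar u)$ all $b_j$ vanish and equality holds.

By induction on $j$, this point lies in $X_j$, one has $v_j^2=w^2+a_j^2\le1$, and $\tau_j=-\sigma$ on $X_j$. Hence $\rho_j\ge a_j|\tau_j+\sigma|$, $f^*=-2\sigma\eps$ and $f\ge f^*-\rho_r$. For $j\ge2$, (\ref{eq:chain}) gives $d_j^2\ge v_j^2-\rho_{j-1}/2$. Since $v_j\ge1/2$, it follows that $d_j\ge v_j-\rho_{j-1}$.

Thus the problem belongs to ${\cal P}_r$, and an estimate of $f^*$ reveals $\sigma$. The coefficient of $h$ is $\Delta=2a_1^2=(16\eps)^{2^r}/32$, so (\ref{eq:red}) gives the lower bound. \hfill$\Box$

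\begin{remark}
The repeated squaring resembles Sturm's error bounds for linear matrix inequalities \cite{Sturm00}. There it reflects a lack of regularity. Here it occurs although every level satisfies the exact penalty inequality (\ref{eq:reg}).
\end{remark}

\section{Discussions}
We have determined the oracle complexity of convex optimization with least constraint violation on a compact domain. By (\ref{eq:main}), a calm problem with violation $v$ is in the worst case as hard as a feasible problem whose multiplier has norm $\Lambda+v\Lambda^2/\eps$. The growth of the multipliers in augmented Lagrangian methods therefore reflects a cost that every method must pay. The quadratic penalty function is not exact for this model, as was observed in \cite{DZ21}. Nevertheless it gives an optimal method, for feasible and infeasible problems and for every closed convex cone, including the semidefinite one.

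Several questions remain. We have counted oracle calls only, and it would be useful to know the optimal total work when the subproblems of Algorithm A are solved iteratively. Our lower bounds need a dimension that grows polynomially with the number of calls, so they do not apply in fixed dimension. The hard problem in Theorem \ref{th:lowsc} has many linear equality constraints, and we do not know whether that bound persists with a bounded multiplier and a fixed number of constraints. Finally, all our arguments use convexity, and the corresponding price for nonconvex constraints is not addressed here.

\end{document}
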